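# On the Gap Between the Cut and Hypergraphic Relaxations for Directed Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldmann, Könemann, Olver and Sanità proved that the bidirected cut relaxation and the hypergraphic relaxation for Steiner tree have the same value whenever no Steiner vertex has three Steiner neighbours. They also observed that the directed versions of these LPs do not describe the same solutions, even in such *Steiner claw-free* instances.

We ask how far apart the two directed relaxations can be under arbitrary arc costs, in terms of the graph induced by the Steiner vertices. For Steiner claw-free instances, we show that the worst-case ratio is exactly 2. On a minor-closed class of induced graphs, the ratio is bounded if and only if the class excludes a forest. These are also exactly the minor-closed classes on which the cut relaxation has integrality gap $O(\log k)$ for $k$ terminals. This extends the known bound for quasi-bipartite instances.

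We complement these results by showing that if the $n$ Steiner vertices induce a graph of treewidth at most a fixed $w\ge 2$, then the worst-case ratio is $2^{\Theta(\sqrt{\log n})}$. The lower bound shows that the cut relaxation for directed group Steiner tree has a superpolylogarithmic integrality gap in planar digraphs.

## 1 Introduction

An instance of the *directed Steiner tree* problem consists of a digraph $G=(V,A)$, rational arc costs $c\ge 0$, a set $R\subseteq V$ of $k\ge2$ terminals, and a root $r\in R$ that every terminal can reach. We seek a cheapest set of arcs through which every terminal reaches $r$. The $n$ vertices of $V\setminus R$ are the *Steiner vertices*, and the undirected simple graph that they induce is the *Steiner graph*. The undirected problem is the case in which every arc has a reverse arc of the same cost.

Two relaxations dominate the undirected theory. The bidirected cut relaxation is compact, while the hypergraphic relaxation is stronger and underlies the $(\ln 4+\varepsilon)$-approximation of Byrka et al. [3, 11]. They have the same value in *quasi-bipartite* instances, whose Steiner graph has no edges [5, 10, 11]. Feldmann et al. [7] extended this to *Steiner claw-free* instances, whose Steiner graph has maximum degree at most 2. In general undirected instances, Paschmanns and Traub [15], building on [4], proved that the two values are within a factor of $12/7$.

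The proofs in [10, 11] decompose a directed cut solution into directed components. Feldmann et al. had to abandon this approach: their Figure 2 shows a claw-free instance with an optimal directed cut solution that has no such decomposition. In this article we ask by how much the decomposition fails, and for which Steiner graphs it fails only by a constant factor.

The answer also bears on the integrality gap of the directed cut relaxation. This gap can be $\Omega(\sqrt k)$ [18] and polynomial in the size of the graph [14]. Friggstad, Könemann and Shadravan [9] showed that it is $O(\log k)$ in quasi-bipartite instances, matching the lower bound inherited from set cover. Chekuri et al. [6] proved a bound of $O(\log^2k)$ when all of $G$ is planar. We restrict only the Steiner graph, so the terminals and the root may be attached to it arbitrarily.

### 1.1 Cut and hypergraphic LPs for directed Steiner trees

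We keep the names used in [7], although our digraphs need not be bidirected. With $\delta^+(S)$ denoting the arcs that leave $S$, the cut relaxation is

$$
\min\Big\{\sum_{e\in A}c_ez_e \;:\; z(\delta^+(S))\ge 1\ \ \forall S\subseteq V\setminus\{r\},\ S\cap R\ne\emptyset,\quad z\ge 0\Big\}.\tag{BCR*}
$$

A *component* is an in-arborescence whose root (its *head*) and leaves (its *sources*) are terminals, and whose other vertices are Steiner vertices. Let $\Delta^+(S)$ be the set of components with a source in $S$ and the head outside $S$. The hypergraphic relaxation is

$$
\min\Big\{\sum_{C}c(C)\,x_C \;:\; x(\Delta^+(S))\ge 1\ \ \forall\, \emptyset\ne S\subseteq R\setminus\{r\},\quad x\ge 0\Big\}.\tag{HYP*}
$$

We also write BCR\* and HYP\* for the optimal values, and OPT for the integral optimum. The projection $\pi(x)_e=\sum_{C\ni e}x_C$ maps solutions of HYP\* to solutions of BCR\* of equal cost. With $H_k$ the $k$th harmonic number, we have

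$$
\mathrm{BCR}^*\le \mathrm{HYP}^*\le \mathrm{OPT}\le 2H_k\cdot \mathrm{HYP}^*. \tag{1}
$$

For the last inequality, keep the terminals and create one Steiner vertex for each component $C$. Give it zero-cost arcs from the sources of $C$ and an arc of cost $c(C)$ to the head. Putting $x_C$ on all these arcs solves BCR\* in this quasi-bipartite instance, where the integrality gap is at most $2H_k$ [9, Theorem 1].

### 1.2 Our contributions

Our first result determines the loss in the setting of [7].

**Theorem 1.** *In a Steiner claw-free instance, $\mathrm{HYP}^*\le 2\,\mathrm{BCR}^*$. Moreover, for every feasible solution $z$ to BCR\* there is a feasible solution $x$ to HYP\* with $\pi(x)\le 2z$. The factor 2 is best possible, even if the Steiner graph is a matching.*

In the undirected setting, equivalence ends at the claw. For equivalence up to a constant factor in the directed setting, the boundary lies much further out.

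**Theorem 2.** *Let $p\ge2$. If the Steiner graph has pathwidth at most $p$, then $\mathrm{HYP}^*\le 2^{O(p\log p)}\,\mathrm{BCR}^*$. There are such instances with $\mathrm{HYP}^*\ge \frac13\, 2^{\lfloor p/3\rfloor}\,\mathrm{BCR}^*>0$.*

**Theorem 3.** *Let $\mathcal F$ be a minor-closed class of graphs, and consider the instances whose Steiner graph belongs to $\mathcal F$. The following are equivalent.*

*(a) Some forest is not in $\mathcal F$.*

*(b) The ratio $\mathrm{HYP}^*/\mathrm{BCR}^*$ is bounded.*

*(c) The integrality gap of BCR\* is $O(\log k)$.*

Thus the logarithmic bound of [9] extends from pathwidth 0 to every bounded pathwidth, and to no other minor-closed class. One might expect bounded treewidth to cost only further logarithmic factors. This is not the case.

**Theorem 4.** *Fix $w\ge2$. Over instances with at most $n$ Steiner vertices and a Steiner graph of treewidth at most $w$, the worst-case ratio $\mathrm{HYP}^*/\mathrm{BCR}^*$ is $2^{\Theta(\sqrt{\log n})}$.*

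In the *directed group Steiner tree* problem, one must connect the root to at least one vertex from each of several groups. Chekuri et al. [6] gave a polylogarithmic approximation for planar digraphs. They asked whether the natural cut LP also has a polylogarithmic gap there, and expected that it does. Our lower bound answers this negatively.

**Corollary 5.** *The cut relaxation for directed group Steiner tree has integrality gap $2^{\Omega(\sqrt{\log N})}$ on acyclic digraphs of treewidth 2, which are planar. Here $N$ is the number of vertices plus the number of groups.*

Our upper bounds are proved in the dual. They bound LP values and integrality gaps, and we make no claim about running times.

Several ideas come from earlier work. The balls in Section 2 are a discrete form of the moats used in dual-growth arguments such as [4, 15]. Theorem 1 uses a variant of Belady's paging rule [2]. Lowering pathwidth by deleting a path that meets every bag is a device from metric embeddings [1], and related path deletions were used for digraphs in [17]. Lee and Sidiropoulos [13] found a similar role for pathwidth in random embeddings into trees.

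**Outline of the article.** Section 2 reformulates the problem and develops the common tools. Section 3 proves Theorem 1. Section 4 proves the upper bound for pathwidth and Theorem 3, and Section 5 proves the upper bound for treewidth. Section 6 contains the construction behind the remaining lower bounds. We close with some remarks in Section 7.

## 2 Routing the dual solution

We allow parallel arcs. For capacities $z$ and $A'\subseteq A$, write $\mathrm{cost}(z;A')=\sum_{e\in A'}c_ez_e$ and $\mathrm{cost}(z)=\mathrm{cost}(z;A)$.

### 2.1 Tokens

The dual of HYP\* maximizes $\sum_S\alpha_S$ over $\alpha\ge0$, subject to $\sum_{S:\,C\in\Delta^+(S)}\alpha_S\le c(C)$ for every component $C$. The indicator of $C\in\Delta^+(S)$ is submodular in $S$. By standard uncrossing, an optimal vertex that maximizes $\sum_S\alpha_S|S|^2$ therefore has laminar support. After scaling, we may assume that $c$ and $\alpha$ are integral. We represent $\alpha$ by taking $\alpha_S$ copies of each set $S$.

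In general, a *token family* is a finite laminar multiset $X$ of nonempty subsets of $R$, called *tokens*. We order tokens by inclusion, breaking ties between copies in a fixed way. The tokens above any given token form a chain. Let $X_t$ be the set of tokens that contain the terminal $t$. It is an upward closed chain. Put $X_K=\bigcup_{t\in K}X_t$.

We call $X$ *feasible* if

$$
|X_K\setminus X_s|\le c(T)\quad\text{whenever all terminals in } K \text{ reach the terminal } s \text{ through } T\subseteq A. \tag{2}
$$

The family obtained from $\alpha$ is feasible. Indeed, $T$ contains an in-arborescence to $s$ that includes $K$ and whose leaves are terminals. This splits into arc-disjoint components, and each token of $X_K\setminus X_s$ is left by one of them.

A *routing* with capacities $z\ge0$ gives each token $\xi$ a collection of simple paths with nonnegative weights. Each path starts at a terminal in $\xi$, ends at a terminal outside $\xi$, and has only Steiner vertices in between. For each token separately, the paths using an arc $e$ have total weight at most $z_e$. The *value* of the routing is the total weight of the paths of all tokens.

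**Definition 6.** Let $\gamma\ge1$. A graph $F$ is *$\gamma$-good* if the following holds in every digraph with terminals and nonnegative integer costs whose Steiner graph is a subgraph of $F$: every routing of a feasible token family with capacities $z$ has value at most $\gamma\,\mathrm{cost}(z)$.

**Lemma 7.** *(i) If the Steiner graph is $\gamma$-good, then $\mathrm{HYP}^*\le\gamma\,\mathrm{BCR}^*$.*

*(ii) The graph without vertices is 1-good. A graph is $\gamma$-good if all its connected components are.*

*Proof.* (i) Take the tokens of an optimal dual solution, so that $|X|=\mathrm{HYP}^*$, and let $z$ be optimal for BCR\*. For each token $\xi$, the capacities $z$ support a unit flow from a terminal in $\xi$ to $r$. On each flow path, keep the part that ends at the first terminal outside $\xi$ and starts at the preceding terminal. This is a routing of value $|X|$.

(ii) By (2), an arc $ts$ between terminals is used by at most $|X_t\setminus X_s|\le c_{ts}$ tokens. Every other path uses only arcs incident with a single connected component of the Steiner graph. ∎

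### 2.2 Balls and hubs

Fix a feasible token family. We discard Steiner vertices that cannot reach a terminal. Let $\sigma(v)$ be a terminal minimizing $\mathrm{dist}(v,\sigma(v))$, and let $d(v)$ be this distance. For a terminal $t$ we take $\sigma(t)=t$.

Let $Y(t,v)$ be the chain $X_t$ without its $\mathrm{dist}(t,v)$ smallest tokens; it may be empty. The *ball* at $v$ is $D_v=\bigcup_{t\in R}Y(t,v)$. These sets are upward closed. Put $D_U=\bigcup_{u\in U}D_u$.

**Lemma 8.** *Let $s$ be a terminal.*

*(i) If every vertex of $U$ reaches $s$ through $T$, then $|D_U\setminus X_s|\le c(T)$.*

*(ii) We have $D_s=X_s$, and $|D_v\setminus X_{\sigma(v)}|\le d(v)$ for every vertex $v$.*

*(iii) For every arc $uv$, we have $|X_s\cap(D_u\setminus D_v)|\le c_{uv}$.*

*Proof.* (i) Choose a minimal collection of chains $Y_i=Y(t_i,u_i)$, with $u_i\in U$, that covers $D_U\setminus X_s$. By minimality and upward closure, the smallest token $\xi_i$ of $Y_i$ lies neither in $X_s$ nor in another $Y_j$. In particular, the tokens $\xi_i$ are pairwise incomparable.

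The $\mathrm{dist}(t_i,u_i)$ tokens of $X_{t_i}\setminus Y_i$ lie below $\xi_i$. They therefore avoid $X_s$ and all the $Y_j$, and they are distinct for different $i$. Add a shortest $t_i$–$u_i$ path to $T$ for each $i$. Then (2) gives

$$
|D_U\setminus X_s|+\sum_i\mathrm{dist}(t_i,u_i)\le c(T)+\sum_i\mathrm{dist}(t_i,u_i).
$$

(ii) Clearly $X_s\subseteq D_s$. The rest follows from (i).

(iii) If $X_s\cap D_u$ is nonempty, its smallest token lies in some $Y(t,u)$, and then $X_s\cap D_u\subseteq Y(t,u)$. By the triangle inequality, $|Y(t,u)\setminus Y(t,v)|\le c_{uv}$. ∎

The next two lemmas concern *partial routings*. These are defined like routings, except that paths may also end at Steiner vertices. The first lemma handles the tokens in one chain $X_s$, and the second handles the tokens outside it.

**Lemma 9.** *Consider a partial routing of tokens from $X_s$ that uses only arcs of $A'$. If each path of each token $\xi$ ends at a vertex $v$ with $\xi\notin D_v$, then the value is at most $\mathrm{cost}(z;A')$.*

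*Proof.* Each path of $\xi$ contains an arc $uv$ with $\xi\in D_u\setminus D_v$. By Lemma 8(iii), an arc $e$ plays this role for at most $c_e$ tokens, each with weight at most $z_e$. ∎

**Lemma 10.** *Let $U$ and $P$ be disjoint sets of Steiner vertices, where $U$ induces a $\gamma$-good graph. Suppose that all vertices of $P$ reach a terminal $s$ through an arc set of cost at most $g$. Consider a partial routing of tokens from $X\setminus X_s$ whose paths use only arcs of $A'$, have their inner vertices in $U$, and end in $P$. If the paths of each token have total weight at most $y$, then the value is at most*

$$
2\gamma\,\mathrm{cost}(z;A')+2gy .
$$

*Proof.* We may assume that every arc of $A'$ goes from $R\cup U$ to $U\cup P$. For $T\subseteq A'$, let $K(T)$ be the set of terminals that reach $P$ through $T$. Choose $T^*$ to maximize $|X_{K(T)}\setminus X_s|-2c(T)$, and put $X^*=X_{K(T^*)}\setminus X_s$.

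Comparing with $T=\emptyset$ and using (2), we get $2c(T^*)\le|X^*|\le c(T^*)+g$. Hence $|X^*|\le2g$, and the tokens of $X^*$ contribute at most $2gy$.

Let $X'=X\setminus(X_s\cup X^*)$. Comparing $T^*$ with $T\cup T^*$ shows that $|X'\cap X_{K(T)}|\le2c(T)$ for all $T\subseteq A'$. Keep only the arcs of $A'$, double their costs, and identify $P$ to a new terminal. No other terminal has an entering arc, so $X'$ is feasible in this digraph. Its paths form a routing there, of value at most $\gamma\cdot2\,\mathrm{cost}(z;A')$. ∎

Given a routing and a Steiner vertex $v$, let $y_v$ be the largest total weight with which a single token passes through $v$. Every path continues from $v$ to a terminal, so

$$
y_v\,d(v)\le\mathrm{cost}(z). \tag{3}
$$

## 3 Steiner claw-free instances

A Steiner claw-free graph is a disjoint union of subgraphs of cycles. By Lemma 7, the inequality in Theorem 1 follows from the next lemma.

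**Lemma 11.** *Every cycle is 2-good.*

*Proof.* Arcs between terminals are handled as in Lemma 7, so we ignore them. We may assume that consecutive vertices of the cycle are joined by exactly one arc in each direction. Among parallel arcs we keep the cheapest and add up the capacities, and we insert missing arcs with cost $|X|$ and capacity zero.

Let $A^+$ be the set of clockwise arcs, and let $A^0$ be the set of arcs between the cycle and the terminals. Each path of a routing follows the cycle in one direction. We count paths with a single inner vertex as clockwise. It suffices to show that the clockwise paths have total weight at most

$$
2\,\mathrm{cost}(z;A^+)+\mathrm{cost}(z;A^0), \tag{4}
$$

since adding the symmetric bound for the other direction proves the lemma.

Let $v_1,\dots,v_N$ be the sequence obtained by walking $q$ times around the cycle. Write $c_j$ for the cost of $v_jv_{j+1}$, and put $D_{[i,j]}=D_{v_i}\cup\dots\cup D_{v_j}$. We construct sets $Q_j\supseteq D_{v_j}$, which we think of as the contents of a cache.

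Start with $Q_1=D_{v_1}$. At step $j$, the *next request* of a token $\xi$ is the least $l>j$ with $\xi\in D_{v_l}$, or $\infty$ if there is none. List the tokens of $Q_j$ in decreasing order of next request, breaking ties by a fixed linear extension of the token order. Since balls are upward closed, each token is listed before all tokens above it.

For each terminal $s$, mark the first $c_j$ tokens of $Q_j\setminus X_s$, or all of them if there are fewer. Let $E_j$ be the set of marked tokens, and put

$$
Q_{j+1}=(Q_j\setminus E_j)\cup D_{v_{j+1}}.
$$

Thus we apply Belady's rule on behalf of all terminals at once. Laminarity makes this only twice as expensive as applying it for one.

**Claim.** $|E_j|\le2c_j$.

*Proof.* Suppose that the last token of $E_j$ in the list was marked for $s$. All tokens of $Q_j\setminus X_s$ up to this one were marked for $s$, so $|E_j\setminus X_s|\le c_j$.

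If the chain $E_j\cap X_s$ is nonempty, let $\xi$ be its largest token, marked for $s'$, say. As $\xi\notin X_{s'}$, no token of this chain belongs to $X_{s'}$. None of them is listed after $\xi$, so all were marked for $s'$. Hence $|E_j\cap X_s|\le c_j$. ∎

**Claim.** If $e$ is an arc from $v_j$ to a terminal $s$, then $|Q_j\setminus X_s|\le c_e$.

*Proof.* For $i\le j$, let $M_i=(Q_i\cup D_{[i,j]})\setminus X_s$. Then $M_1=D_{[1,j]}\setminus X_s$ and $M_j=Q_j\setminus X_s$, and the sets $M_i$ decrease with $i$.

At a step $i<j$, the tokens of $Q_i\setminus X_s$ outside $D_{[i+1,j]}$ are listed before the other tokens of $Q_i\setminus X_s$. If there are at least $c_i$ of them, then $|M_{i+1}|\le|M_i|-c_i$. Otherwise all of them are marked, and $M_{i+1}=D_{[i+1,j]}\setminus X_s$.

Take the largest $i\le j$ with $M_i=D_{[i,j]}\setminus X_s$. Then $|M_j|\le|M_i|-(c_i+\dots+c_{j-1})$. Lemma 8(i), applied to the walk $v_i,\dots,v_j,s$, gives $|M_i|\le c_i+\dots+c_{j-1}+c_e$. ∎

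Associate $Q_j$ with position $j$ and $X_t$ with each terminal $t$. Say that an arc of the unrolled cycle *drops* a token if the token is in the set at its tail but not in the set at its head. By the claims, a copy of $e\in A^+$ drops at most $2c_e$ tokens, and a copy of an arc $e$ into a terminal drops at most $c_e$. A copy of an arc $e=tv_j$ also drops at most $c_e$ tokens, since $Q_j\supseteq Y(t,v_j)$.

Each clockwise path has at least $q-1$ copies in the unrolled cycle, and each copy drops its token somewhere. Each arc has at most $q$ copies. Hence $q-1$ times the weight of the clockwise paths is at most $q$ times (4). Letting $q\to\infty$ proves the lemma. ∎

*Proof of Theorem 1.* It remains to prove the last two assertions. The vectors that dominate $\pi(x)$ for some feasible $x$ form a rational polyhedron. If it did not contain $2z$, a separating inequality would give rational costs $c\ge0$ with $\mathrm{HYP}^*>2\,\mathrm{cost}(z)\ge2\,\mathrm{BCR}^*$. This contradicts Lemmas 7 and 11.

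For tightness, arrange $k\ge3$ terminals $t_1,\dots,t_k$ cyclically. For each $i$, add Steiner vertices $u_i,w_i$ and an arc $u_iw_i$ of cost 1. Add zero-cost arcs from $t_i$ and $t_{i+1}$ to $u_i$, and from $w_i$ to $t_i$ and $t_{i+1}$.

Every cut in BCR\* separates at least two consecutive pairs of terminals, so $z\equiv\frac12$ is feasible and $\mathrm{BCR}^*\le k/2$. The cost of each component equals its number of sources. Setting $\alpha_{\{t\}}=1$ for all $t\ne r$ is therefore dual feasible, and $\mathrm{HYP}^*\ge k-1$. ∎

## 4 Steiner graphs of bounded pathwidth

We prove by induction that graphs of pathwidth at most $p$ are $\gamma_p$-good, where $\gamma_{-1}=1$ corresponds to the graph without vertices and

$$
\gamma_p=(8p+14)\,\gamma_{p-1}+O\big((p+1)^3\big). \tag{5}
$$

This gives the upper bound in Theorem 2.

The plan is to cut the path decomposition into intervals. In each interval we find a set of vertices that meets every nonempty bag and can be connected cheaply to one terminal. Removing this set lowers the pathwidth, and Lemma 10 accounts for the paths that meet it. The main difficulty is to make the cuts cheap.

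Fix a feasible token family and a routing with capacities $z$.

### 4.1 Shortening the paths

Let $Z_v=D_v\cap X_{\sigma(v)}$, which is an upward closed chain. For a terminal $t$, we have $Z_t=X_t$. At the price of at most doubling $\mathrm{cost}(z)$, we arrange that

$$
\text{no path of a token }\xi\text{ has an inner vertex }v\text{ with }\xi\in Z_v. \tag{6}
$$

For each Steiner vertex $u$, create a terminal $\hat u$ and add it to every token of $Z_u$. The family stays laminar, with the same order. For each arc $uv$, create an arc $\hat uv$ with the same cost and capacity. The Steiner graph does not change.

The new family is feasible. No arc enters a new terminal. If some terminals reach an old terminal $s$ through an arc set, replace each $\hat u$ by $u$ and each new arc by its original, and apply Lemma 8(i).

On each path of a token $\xi$, let $u$ be the last vertex with $\xi\in Z_u$. It exists and is not the final vertex. If $u$ is a Steiner vertex, replace the part of the path up to $u$ by $\hat u$. This preserves the value of the routing and establishes (6).

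We keep the old sets $D_v$ and put $D_{\hat u}=Z_u$. Since $Z_u\subseteq D_u$, Lemma 8(ii) and (iii) remain valid, and so does Lemma 9. From now on, $z$ and $y_v$ refer to the modified routing.

### 4.2 Cutting the decomposition

Take a path decomposition of width at most $p$. Assign each arc with a Steiner endpoint to a bag containing its Steiner endpoints. Lay out the bags as consecutive segments of an interval $[0,M]$. The length of a segment is the sum of $c_ez_e$ over its arcs, plus a small positive amount. We can make $M>\mathrm{cost}(z)$ arbitrarily close to $\mathrm{cost}(z)$.

For a Steiner vertex $v$, let $J_v$ be the interior of the union of the segments whose bags contain $v$. This is an open interval, and adjacent vertices have intersecting intervals. For $\tau\in[0,M]$, define

$$
B(\tau)=\{v:\tau\in J_v\},\qquad \psi(\tau)=\max_{v\in B(\tau)}y_v\,d(v),
$$

with $\psi(\tau)=0$ if $B(\tau)$ is empty. We have $|B(\tau)|\le p+1$, and $\psi\le M$ by (3). The arcs incident with vertices $v$ satisfying $J_v\subseteq(a,b)$ contribute at most $b-a$ to $\mathrm{cost}(z)$.

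**Definition 12.** Let $\kappa=16p+17$. A set $P$ of Steiner vertices is *flat* if it is empty, or if all its vertices reach one terminal through an arc set of cost at most $\kappa\min_{u\in P}d(u)$. An open interval is *spanned* if some flat set meets every nonempty $B(\tau)$ with $\tau$ in the interval.

Single vertices are flat, and so are subsets of flat sets. The next lemma shows that a point where cutting is expensive always lies next to a spanned interval.

**Lemma 13.** *Let $\Lambda>0$ and $a\le\tau\le b$. Suppose that $b-a\le\Lambda/8$, that $\psi(a),\psi(b)\le\Lambda$, and that $\psi(\tau)\ge\Lambda/2$. Then $(a,\tau)$ or $(\tau,b)$ is spanned.*

*Proof.* Let $v\in B(\tau)$ attain $\psi(\tau)$, and put $\delta=d(v)>0$. If $v\in B(a)\cup B(b)$, then $\{v\}$ is the required flat set. So assume that $J_v\subseteq(a,b)$.

Take a token that passes through $v$ with weight $y_v$. Follow each of its paths from $v$ until it first reaches a terminal or a vertex of $B(a)\cup B(b)$. The weighted cost of these subpaths is at most $b-a\le y_v\delta/4$. Hence subpaths of total weight at least $y_v/2$ have cost at most $\delta/2$.

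None of these cheap subpaths ends at a terminal. So one of them ends at a vertex $w\in B(a)\cup B(b)$ with $y_w\ge y_v/(4p+4)$. Since $y_wd(w)\le\Lambda\le2y_v\delta$, we obtain $d(w)\le8(p+1)\delta$.

Let $P$ be the vertex set of this subpath. Every $u\in P$ has $d(u)\ge\delta/2$, and all of $P$ reaches $\sigma(w)$ at cost at most $\delta/2+8(p+1)\delta=\kappa\delta/2$. Thus $P$ is flat. It is connected in the Steiner graph and contains $v$ and $w$, so it meets all sets $B(\tau')$ with $\tau'$ between $\tau$ and one of $a,b$. ∎

**Lemma 14.** *Let $\Lambda>0$ and suppose that $\psi\le\Lambda$ on $[a,b]$. Then $(a,b)$ can be cut at finitely many points into spanned intervals so that the sum of $\psi$ over the cut points is at most $96(b-a)+4\Lambda$.*

*Proof.* If $\psi=0$ on $[a,b]$, cut at all endpoints of the intervals $J_v$. On each piece $B(\tau)$ is constant, so the piece is spanned.

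Otherwise we use induction, first on the number of halvings that bring $\Lambda$ below every positive value of $\psi$, and then on $\lceil16(b-a)/\Lambda\rceil$.

Suppose that some spanned interval $(a',b')\subseteq(a,b)$ has length $\Lambda/16$. Cut at $a'$ and $b'$, and apply induction to $[a,a']$ and $[b',b]$. The total is at most

$$
2\Lambda+96(b-a-\Lambda/16)+8\Lambda=96(b-a)+4\Lambda .
$$

Now suppose that there is no such interval. For a point $\tau$ with $\psi(\tau)\ge\Lambda/2$, apply Lemma 13 to $[a,b]\cap[\tau-\Lambda/16,\tau+\Lambda/16]$. The spanned side has length less than $\Lambda/16$, so it is $(a,\tau)$ or $(\tau,b)$.

Let $\tau_1\in[a,b]$ be largest with $(a,\tau_1)$ spanned, and let $\tau_2\in[a,b]$ be smallest with $(\tau_2,b)$ spanned. These exist because there are only finitely many flat sets. If $\tau_1\ge\tau_2$, it suffices to cut at $\tau_1$.

Otherwise $\psi<\Lambda/2$ on $(\tau_1,\tau_2)$. The same holds at $\tau_1$ and $\tau_2$, because the intervals $J_v$ are open. Cut at both points and apply induction to $[\tau_1,\tau_2]$ with $\Lambda/2$. The total is at most $2\Lambda+96(b-a)+2\Lambda$. ∎

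### 4.3 Bounding the value

Apply Lemma 14 to $[0,M]$ with $\Lambda=M$. For each resulting interval $I=(a,b)$, put

$$
U_I=\{v:J_v\subseteq I\},\qquad \partial_I=B(a)\cup B(b),\qquad \Psi_I=\sum_{v\in\partial_I}y_v\,d(v).
$$

All Steiner neighbours of $U_I$ lie in $U_I\cup\partial_I$. Since $\psi(0)=\psi(M)=0$, we have

$$
\sum_I\Psi_I\le200(p+1)M. \tag{7}
$$

For each Steiner vertex $v$, choose an interval $I(v)$ with $v\in U_{I(v)}\cup\partial_{I(v)}$. Let $A_I$ consist of the arcs incident with $U_I$ and the arcs from terminals to vertices $v$ with $I(v)=I$. These arc sets are pairwise disjoint. Write $c_I=\mathrm{cost}(z;A_I)$.

A path of the routing *belongs to $I$* if its second vertex is a Steiner vertex $v$ with $I(v)=I$. Its *initial segment* runs up to its first vertex in $\partial_I$, or is the whole path if there is no such vertex. Initial segments use only arcs of $A_I$. We now fix $I$ and bound the weight of its paths.

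First, for any terminal $s$, the paths of $I$ whose tokens lie in $X_s$ have total weight at most

$$
c_I+\Psi_I. \tag{8}
$$

Indeed, the initial segments that end at a vertex $v$ with $\xi\notin D_v$, where $\xi$ is their token, contribute at most $c_I$ by Lemma 9. Every other initial segment ends at some $v\in\partial_I$ with $\xi\in D_v$. By (6), we then have $\xi\in D_v\setminus X_{\sigma(v)}$. By Lemma 8(ii) there are at most $d(v)$ such tokens, and each has weight at most $y_v$ at $v$.

Next, take a flat set that spans $I$, and let $P_I$ be its intersection with $U_I$. Every point lies in at most $p$ of the intervals $J_v$ with $v\in U:=U_I\setminus P_I$. Hence $U$ induces a graph of pathwidth at most $p-1$.

The *hubs* of $I$ are the set $P_I$, if it is nonempty, and the singletons in $\partial_I$. There are at most $2p+3$ hubs, and all are flat. The paths of $I$ that meet no hub have weight at most $\gamma_{p-1}c_I$ by induction. We group the other paths by the first hub that they meet.

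Consider the group of a hub $P$. Let $\delta=\min_{u\in P}d(u)$, and let $s$ be a terminal that all of $P$ reaches at cost at most $\kappa\delta$. Let $y$ be the largest weight that a single token has in this group. For every path in the group, $\delta$ is at most the cost of its initial segment plus $d(v)$, where $v$ is the last vertex of that segment. Summing over the paths of one token gives

$$
y\delta\le c_I+\Psi_I .
$$

Use (8) for the tokens in $X_s$. For the other tokens, cut their paths at the first vertex in $P$ and use Lemma 10. The group has weight at most

$$
(c_I+\Psi_I)+2\gamma_{p-1}c_I+2\kappa(c_I+\Psi_I).
$$

Altogether, the paths of $I$ have weight at most

$$
(4p+7)\gamma_{p-1}\,c_I+(2p+3)(2\kappa+1)(c_I+\Psi_I).
$$

Sum over $I$, add the single-arc paths as in Lemma 7, and use (7) with $M\to\mathrm{cost}(z)$. Including the factor 2 from Section 4.1, we obtain (5). ∎

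### 4.4 Minor-closed classes

*Proof of Theorem 3.* Robertson and Seymour [16] proved that the graphs excluding a fixed forest as a minor have bounded pathwidth. So (a) implies (b) by the bound just proved, and (b) implies (c) by (1).

Suppose that (a) fails. Halperin et al. [12] showed that the cut (equivalently, flow) relaxation for group Steiner tree on trees with $k$ groups has integrality gap $\Omega(\log^2k/(\log\log k)^2)$. In such an instance, direct the tree towards its root. Add a terminal for each group, with zero-cost arcs to the members of the group. This preserves both optima, and the Steiner graph is a forest. Hence (c) fails. ∎

## 5 Steiner graphs of bounded treewidth

We prove the upper bound in Theorem 4, using the following standard separation property (cf. [8]). Let $F$ have treewidth at most $w$ and at most $n$ vertices, and let $q\ge2$ be an integer. Then there is a set $W$ of at most $2q(w+1)$ vertices such that each connected component of $F-W$ has at most $n/q$ vertices and at most $2(w+1)$ neighbours in $W$.

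To find $W$, root a tree decomposition. Repeatedly mark a lowest node whose subtree contains more than $n/q$ remaining vertices, and remove these vertices. Fewer than $q$ nodes are marked. Close the marked set under lowest common ancestors, and let $W$ be the union of the marked bags. Each unmarked piece of the tree is then adjacent to at most two marked nodes.

Suppose inductively that $F-W$ is $\gamma$-good, and consider a routing. The paths that avoid $W$ have weight at most $\gamma\,\mathrm{cost}(z)$. Group the others by their first vertex $v\in W$.

Let $A_v$ consist of the arcs from terminals to $v$, together with the arcs incident with those components of $F-W$ that are adjacent to $v$. In the group of $v$, the tokens of $X_{\sigma(v)}$ contribute at most $\mathrm{cost}(z)$ by Lemma 9. By Lemma 10 with $P=\{v\}$, and by (3), the other tokens contribute at most

$$
2\gamma\,\mathrm{cost}(z;A_v)+2y_vd(v)\le2\gamma\,\mathrm{cost}(z;A_v)+2\,\mathrm{cost}(z).
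$$

Each arc lies in at most $2(w+1)$ sets $A_v$. Therefore $F$ is $\big((4w+5)\gamma+6q(w+1)\big)$-good.

Keep $q$ fixed throughout the recursion. After $h=\lfloor\log_qn\rfloor+1$ levels no vertex remains, so Lemma 7 gives

$$
\mathrm{HYP}^*\le(4w+5)^h\big(1+6q(w+1)\big)\,\mathrm{BCR}^*.
$$

For $n\ge2$, the choice $q=2^{\lceil\sqrt{\log_2n}\rceil}$ makes this factor $2^{O(\sqrt{\log n})}$ when $w$ is fixed. ∎

## 6 A series-parallel lower bound example

Our construction nearly doubles the ratio in each round. It does so by letting two families of terminals share the same arcs. A fractional solution can serve both families at once, while an integral solution must pay extra for one of them.

A *gadget of rate $\beta$* is a digraph with costs, $k$ terminals, and a further vertex $o$ called its *outlet*. No arc enters a terminal or leaves $o$, and all arcs leaving terminals have cost zero. We require the following.

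1. Every arc set through which $j$ terminals reach $o$ has cost at least $j$.
2. There are capacities of cost at most $\beta k$ under which each terminal, separately, can send one unit of flow to $o$.

Declaring $o$ to be the root gives an instance with $\mathrm{BCR}^*\le\beta k$. In this instance every component has head $o$. By property 1, putting dual value 1 on each of the $k$ other terminals is feasible, so $\mathrm{HYP}^*\ge k$.

Let $\Gamma_0$ be the path $t\to u\to o$, where $t$ is a terminal and the arcs have costs 0 and 1. It has rate 1.

Fix an integer $m\ge2$. Given a gadget $\Gamma$ with $k$ terminals, we construct $\Gamma'$ from an $m^2\times m^2$ array of *cells*. The columns of the array are divided into $m$ *blocks* of $m$ columns each.

- Cell $(i,j)$ is a copy of $\Gamma$ without its terminals. Its outlet is called $w_{ij}$.
- For every terminal $t$ of $\Gamma$, each row and each column receives its own copy of $t$. This copy is attached, as $t$ is in $\Gamma$, to every cell of its row or column. Thus $\Gamma'$ has $2m^2k$ terminals.
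- There is a new outlet $o$. Each block $b$ has a vertex $h_b$ with an arc $h_bo$ of cost $mk$. For each row $i$, it also has a vertex $v_{ib}$ with an arc $v_{ib}o$ of cost $k$.
- For each cell $(i,j)$ in block $b$, there are zero-cost arcs from $w_{ij}$ to $h_b$ and to $v_{ib}$.

**Lemma 15.** *If $\Gamma$ is a gadget of rate $\beta$, then $\Gamma'$ is a gadget of rate $\beta/2+1/m$.*

*Proof.* For property 1, let $T$ be an arc set. It suffices to show, for each block $b$, that the arcs of $T$ in this block pay for all terminals that reach $o$ through it.

Apply property 1 of $\Gamma$ to each cell. The cost of $T$ inside the cells of the block is at least the number of row terminals that reach an outlet of one of these cells. It is also at least the corresponding number of column terminals.

If $h_bo\in T$, this arc pays for all $mk$ column terminals of the block, and the cells pay for the row terminals. If $h_bo\notin T$, the terminals of row $i$ can leave the block only through $v_{ib}o$, which pays for all $k$ of them. The cells then pay for the column terminals.

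For property 2, give all zero-cost arcs capacity 1. On the other arcs of each cell, use $1/m^2$ times the capacities of $\Gamma$. Give each arc $h_bo$ capacity $1/m$, and each arc $v_{ib}o$ capacity $1/m^2$.

Every terminal sends $1/m^2$ through each of its $m^2$ cells. A row terminal continues through the vertices $h_b$, sending $1/m$ through each. A column terminal continues through the vertices $v_{ib}$ of its block, sending $1/m^2$ through each. The cost is at most

$$
m^4\cdot\frac{\beta k}{m^2}+m\cdot\frac{mk}{m}+m^3\cdot\frac{k}{m^2}=\Big(\frac\beta2+\frac1m\Big)\,2m^2k. \qquad\blacksquare
$$

For $L\ge1$, take $m=2^L$ and apply the construction $L$ times to $\Gamma_0$. The resulting gadget $\Gamma_L$ has rate at most $2^{-L}+2/m=3\cdot2^{-L}$. With its outlet as the root, we obtain

$$
\mathrm{OPT}\ge\mathrm{HYP}^*\ge\tfrac13\,2^L\,\mathrm{BCR}^*>0. \tag{9}
$$

It remains to examine the size and width of this instance. Each round multiplies the number of terminals by $2m^2$, and the number of Steiner vertices by at most $4m^4$. Both numbers are therefore $2^{O(L^2)}$.

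Let $F_\ell$ be the undirected graph on the Steiner vertices and the outlet of $\Gamma_\ell$. It has treewidth at most 2. For the inductive step, start with a bag $\{o\}$, attach the bags $\{o,h_b\}$, then the bags $\{o,h_b,v_{ib}\}$, and then the bags $\{h_b,v_{ib},w_{ij}\}$. Each cell meets the rest of the graph only in $w_{ij}$, so its decomposition can be attached to the last of these bags.

The graph $F_\ell$ also has a path decomposition with bags of size at most $3\ell+2$, all containing the outlet. For the inductive step, list the cells block by block, and row by row within each block. Concatenate their decompositions, and add $o$, $h_b$ and $v_{ib}$ to every bag of cell $(i,j)$. After the root is deleted, the Steiner graph of $\Gamma_L$ has pathwidth at most $3L$.

Taking $L=\lfloor p/3\rfloor$ in (9) completes the proof of Theorem 2; for $p=2$ the lower bound is trivial. Taking $L=\Theta(\sqrt{\log n})$ completes the proof of Theorem 4.

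Finally, delete each non-root terminal of $\Gamma_L$ and let its out-neighbours form a group. This gives a directed group Steiner instance with the same integral and fractional optima; reversing all arcs gives the orientation used in [6]. Its digraph is acyclic, and its underlying graph is $F_L$. This proves Corollary 5. ∎

## 7 Final remarks

Under arbitrary arc costs, the equivalence of [7] for Steiner claw-free instances survives up to a factor of exactly 2. It survives up to some constant on precisely those minor-closed classes of Steiner graphs that exclude a forest. Our bounds on this constant are $2^{\Omega(p)}$ and $2^{O(p\log p)}$ for pathwidth $p$, and we have not closed this gap.

**Question.** Is $\mathrm{HYP}^*\le2^{O(p)}\,\mathrm{BCR}^*$ whenever the Steiner graph has pathwidth at most $p$?

The extra factor in the exponent arises in Section 4.3, where each of the $O(p)$ boundary vertices of an interval needs its own application of Lemma 10. Treating these vertices together at a constant loss would give a positive answer. It would also be interesting to make our arguments algorithmic. The main obstacle is the maximization in the proof of Lemma 10.
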